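# THE SMOOTHED COMPLEXITY OF ALL OPTIMAL PARTIAL TRANSPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *OT-profile* of two discrete mass distributions gives, for every $\alpha$, the least cost of transporting a mass of $\alpha$ between them. Phatak et al. (2023) compute it in $\tilde O(n^2K)$ time, where $n$ is the number of points and $K$ is the number of linear pieces of the profile. They leave $K$ unbounded. We bound $K$ for the Wasserstein costs $\|x-x'\|^p$.

Our main result is that a small perturbation of the points makes $K$ polynomial. For arbitrary masses, any dimension $d\ge2$, and Gaussian noise of standard deviation $\varepsilon$ on the positions, $\mathbb E[K]$ is $O(n^5/\varepsilon^2)$ for $p=2$ and $O(n^5/\varepsilon^3)$ for $p=1$. All optimal partial transports can therefore be computed exactly in smoothed polynomial time. The earlier smoothed bound requires independent noise on every entry of the cost matrix.

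Some noise is necessary. For every $p>0$, we show that the worst case of $K$ in the plane is $2^{\Theta(n)}$. The same construction shows that the exponent of $1/\varepsilon$ for $p=2$ is optimal. For the remaining values of $p$, we prove a quasi-polynomial smoothed bound.

## 1 INTRODUCTION

Let $\mu$ and $\nu$ be mass distributions on finite sets $A$ and $B$, with $|A|+|B|=n$. A demand node $a\in A$ has mass $\mu_a>0$, and a supply node $b\in B$ has mass $\nu_b>0$. The total supply $S$ is at most the total demand $U$. A *transport plan* $\sigma:A\times B\to\mathbb R_{\ge0}$ sends at most $\nu_b$ out of each $b$ and at most $\mu_a$ into each $a$. Its cost is $w(\sigma)=\sum\sigma(a,b)c(a,b)$. The *OT-profile* $\omega$ maps $\alpha\in[0,S]$ to the least cost of a plan of total mass $\alpha$. It is convex and piecewise linear, and we write $K$ for its number of pieces.

For continuous distributions and the squared Euclidean cost, this function appears in the work of Caffarelli & McCann (2010) and Figalli (2010). Phatak et al. (2023) used its derivative to detect outliers and to estimate class priors. It also underlies the robust metric of Raghvendra et al. (2024).

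One value of $\omega$ is a minimum-cost flow problem and can be found in strongly polynomial time (Tardos, 1985). For the whole profile, Phatak et al. (2023) gave an additive approximation and an exact algorithm. The exact algorithm is a successive shortest path method. It takes $O(n^2K)$ time when every optimal partial plan is unique, and a variant takes $\tilde O(n^2K)$ time in general. If all masses are equal, then $K\le n$, and near-linear time algorithms are known on the line (Chapel & Tavenard, 2025; Angrick et al., 2026). For general masses, both the running time and the output size are governed by $K$.

In general networks, the corresponding number of pieces can be exponential (Zadeh, 1973; Disser & Skutella, 2015). In the smoothed framework of Spielman & Teng (2004), Brunsch et al. (2015) showed that its expectation is $O(mn\phi)$ when the $m$ edge costs are independent and have densities on $[0,1]$ bounded by $\phi$. Their proof fixes every cost but one and varies that one.

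This step is unavailable for Wasserstein costs. Only $dn$ coordinates determine all $|A||B|$ costs, and moving a point changes every cost incident on it. For $p=2$, the cost matrix has rank at most $d+2$ however the points are perturbed. Smoothed bounds under perturbation of points are known for 2-opt (Englert et al., 2014) and $k$-means (Arthur et al., 2011). In our setting, the difficulty is that each slope of $\omega$ is the net-cost of one of exponentially many augmenting paths, so a union bound over paths is useless. To our knowledge, no subexponential bound on $K$ was known for perturbed points.

**Input models:** Every node $v$ has a position $x_v\in\mathbb R^d$, where $d\ge2$, and $c(a,b)=\|x_a-x_b\|^p$ in the Euclidean norm. The masses are arbitrary and are fixed first. The positions are then drawn independently in one of two ways.

- **(G)** Each $x_v$ is an arbitrary point of the unit ball plus Gaussian noise with covariance $\varepsilon^2I$. We assume $\varepsilon\le(n+d)^{-1/2}$; a larger $\varepsilon$ reduces to this value by rescaling. We set $\phi=1/\varepsilon$.
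- **(B)** The dimension $d$ is a constant, and each $x_v$ has its own arbitrary density on $[0,1]^d$, bounded by $\phi$.

**Our Contributions:** We prove three results about $K$.

- *Polynomial bound.* Our main theorem covers the 1-Wasserstein and 2-Wasserstein costs.

  **Theorem 1.1.** *In both models, $\mathbb E[K]=O(n^5\phi^2)$ for $p=2$, and $\mathbb E[K]=O(n^5\phi^3)$ for $p=1$. The constants do not depend on the masses. In model (G), they do not depend on $d$ either.*

  Optimal partial plans are almost surely unique (Lemma 2.2). Given the cost matrix, the exact algorithm of Phatak et al. (2023) therefore takes $O(n^7\phi^{4-p})$ arithmetic operations in expectation for $p\in\{1,2\}$.

- *All exponents.* A different argument handles every $p$.

  **Theorem 1.2.** *Fix $p>0$. In model (G), for every $\delta\in(0,1)$, we have $K\le(nd/(\varepsilon\delta))^{O(\log n)}$ with probability at least $1-\delta$.*

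- *Lower bounds.* Low dimension alone does not make the profile small.

  **Theorem 1.3.** *Fix $p>0$.*

  *(a) The largest value of $K$ over instances with at most $n$ points in the plane is $2^{\Theta(n)}$.*

  *(b) For every small $\varepsilon$, there is a planar instance of model (G) with $n=O(\log(1/\varepsilon))$ and $\mathbb E[K]=\Omega(\varepsilon^{-p}/\log^{2p}(1/\varepsilon))$.*

By part (b), the exponent of $\phi$ for $p=2$ cannot be lowered, even at the price of a larger power of $n$. We do not claim that the exponent of $n$, or the exponent of $\phi$ for $p=1$, is optimal. Whether a polynomial bound holds for $p\notin\{1,2\}$ remains open.

## 2 PRELIMINARIES

We first put a price $\lambda$ on transported mass. Add a demand node $a_0$ of mass $S$ and a supply node $b_0$ of mass $U$, and take the complete bipartite graph on the enlarged sets. The edge $e_0=(a_0,b_0)$ costs $-\lambda$. All other edges at $a_0$ or $b_0$ cost $0$.

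A plan $\sigma$ of mass $\alpha$ extends uniquely to a plan that saturates every node of this graph. The extension has $\sigma(e_0)=\alpha$ and cost $w(\sigma)-\lambda\alpha$, and we identify it with $\sigma$. A plan of least extended cost is *$\lambda$-optimal*. If $\lambda$ is the slope of a piece of $\omega$, the $\lambda$-optimal plans are exactly the optimal partial plans along that piece.

Given dual weights $y(\cdot)$, the *slack* of an edge is $s(a,b)=c(a,b)-y(a)-y(b)$. We give the edges of a simple cycle $C$ alternating signs $\chi_C(e)=\pm1$. Its *net-cost* is
$$\Phi(C)=\sum_{e\in C}\chi_C(e)c(e)=\sum_{e\in C}\chi_C(e)s(e).$$
We use two standard facts about minimum-cost flows.

**(F1)** There are *optimal dual weights*. For these, all slacks are non-negative, and a plan is $\lambda$-optimal if and only if it uses only edges of slack zero.

**(F2)** For any two plans, $\sigma'-\sigma$ is a positive combination of signed cycles whose signs agree with those of $\sigma'-\sigma$. Each of these cycles has net-cost at most $0$ under any costs for which $\sigma'$ is $\lambda$-optimal.

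Every cycle contains an edge $(a,b)\in A\times B$. Let $a'$ be the other neighbor of $b$ on the cycle, and let $\Gamma(z)=p\|z\|^{p-2}z$. Then
$$\nabla_{x_b}\Phi(C)=\pm\big(\Gamma(x_b-x_a)-\Gamma(x_b-x_{a'})\big),\tag{1}$$
where the second term is absent if $a'=a_0$.

We call the positions *generic* if they are distinct and every cycle avoiding $e_0$ has non-zero net-cost. The next two lemmas are proved in Section 6.1. The correspondence between pieces and augmenting paths in the second lemma is classical.

**Lemma 2.1.** *We always have $K\le2^n$. Every slope of $\omega$ lies in $[0,\max_{A\times B}c]$.*

**Lemma 2.2.** *Almost all positions are generic. For generic positions, the optimal plan of each mass is unique. Consider a piece of slope $\lambda$, with plans $\sigma^-$ and $\sigma^+$ at its left and right ends.*

*(a) The difference $\sigma^+-\sigma^-$ is a positive multiple of $\chi_C$ for a cycle $C$ through $e_0$. Deleting $a_0$ and $b_0$ from $C$ leaves a path $P$ whose signed cost $\Phi(P)$ equals $\lambda$.*

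*(b) For all but at most $n$ pieces, $P$ has consecutive vertices $b',a,b,a'$ such that*
$$\sigma^-(a,b)>0=\sigma^+(a,b),\qquad\sigma^+(a,b')>0,\qquad\sigma^+(a',b)>0.\tag{2}$$

In the situation of (b), we say that the piece has *type* $(b',a,b,a')$. A piece may have several types. There are fewer than $n^4$ types in all.

## 3 POLYNOMIAL BOUND

In this section, $p\in\{1,2\}$. We fix a type $q=(b',a,b,a')$ and bound the expected number of pieces of this type.

We move $b$ along a ray determined by $q$. Although many costs change, and the optimal plan may change exponentially often, each $\lambda$ is the slope of a piece of type $q$ for at most one position on the ray. This replaces the single-edge argument of Brunsch et al. (2015).

**Moving a point into a cell:** Fix $\lambda$ and optimal dual weights $y$. For $z\in\mathbb R^d$, define
$$f_v(z)=\|z-x_v\|^p-y(v)\quad(v\in A),\qquad f_{a_0}(z)=-y(a_0).$$
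The *open cell* of $a$ is the set of $z$ with $f_a(z)<f_v(z)$ for all other $v\in A\cup\{a_0\}$. These are the weighted Voronoi cells of semi-discrete transport (see Aurenhammer et al. (1998) for $p=2$).

**Lemma 3.1.** *Let $\sigma$ be $\lambda$-optimal. Move $b$ to a point $z$ in the open cell of $a$, keeping all other points fixed. Then every $\lambda$-optimal plan $\sigma'$ of the new instance has $\sigma'(a,b)\ge\sigma(a,b)$.*

*Proof.* Suppose not. By (F2), the decomposition of $\sigma'-\sigma$ contains a cycle $C$ that is negative on $(a,b)$ and has net-cost at most $0$ in the new instance.

Compute slacks in the new instance with $y(b)$ replaced by $f_a(z)$. The edge $(a,b)$ has slack zero. The other edge of $C$ at $b$ has positive sign and positive slack. All remaining edges of $C$ keep their old slacks. These are non-negative, and they vanish on the negative edges because $\sigma$ uses those edges. Hence $\Phi(C)>0$, a contradiction. □

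The cell depends on the entire instance. The type alone, however, specifies a direction that leads into it. Define the *center*
$$o=x_{b'}\ \text{ if }p=2,\qquad o=x_a\ \text{ if }p=1.$$
Fix all points except $b$. We call a unit vector $\theta$ *proper* if, for every $v\in A\setminus\{a\}$, the vector $x_v-x_a$ is not orthogonal to $\theta$ (when $p=2$), or not parallel to $\theta$ (when $p=1$). If the fixed points are distinct, almost every $\theta$ is proper. We place $b$ at $o+r\theta$.

**Lemma 3.2.** *Let $\theta$ be proper. For each $\lambda$, there is at most one $r>0$ for which the positions are generic and the profile has a piece of type $q$ and slope $\lambda$.*

*Proof.* Suppose that $0<r_2<r_1$ are two such values. Take optimal dual weights for $\lambda$ at $r_1$. By (2) and (F1), both $(a,b)$ and $(a,b')$ have slack zero. For $v\in A\cup\{a_0\}$ with $v\ne a$, put
$$g(r)=f_v(o+r\theta)-f_a(o+r\theta).$$
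Then $g(r_1)=s(v,b)\ge0$. We claim that $g(r_2)>0$.

If $p=2$, we also have $g(0)=s(v,b')\ge0$. The function $g$ is affine and non-constant for $v\in A$, and it is strictly concave for $v=a_0$. In both cases it is positive on $(0,r_1)$.

If $p=1$, then $g$ is strictly decreasing for $r>0$. This follows from the strict triangle inequality for $v\in A$, and it is immediate for $v=a_0$.

Thus $o+r_2\theta$ lies in the open cell of $a$. Apply Lemma 3.1 to the plan $\sigma^-$ of the piece at $r_1$. It shows that every $\lambda$-optimal plan at $r_2$ uses $(a,b)$. The plan $\sigma^+$ of the piece at $r_2$ does not, which is a contradiction. □

**Counting along a line:** Fix $D>0$. Let $N(x_b)$ be the number of pieces of type $q$ if the positions are generic and have diameter at most $D$, and let $N(x_b)=0$ otherwise. For $p=1$, let $h$ be the distance from $x_{a'}$ to the line $o+\mathbb R\theta$. Define
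$$\gamma=2|\langle\theta,x_a-x_{a'}\rangle|\ \text{ if }p=2,\qquad\gamma=\frac{h^2}{2D^2}\ \text{ if }p=1.$$

**Lemma 3.3.** *For proper $\theta$,*
$$\int_{\mathbb R}N(o+r\theta)\,dr\le2\min\{2^nD,\ D^p/\gamma\}.$$

*Proof.* The vector $-\theta$ is also proper, so it suffices to bound the integral over $r>0$ by the minimum. The first bound holds because $N\le2^n$, and $N=0$ for $r>D$.

For a path $P$ containing $b',a,b,a'$ consecutively, let $E_P$ be the set of $r>0$ at which $P$ is the path of a piece counted by $N$. These sets are semialgebraic. Different pieces of one profile have different slopes and hence different paths. The integral therefore equals $\sum_P|E_P|$.

The part of $\Phi(P)$ that depends on $r$ is $\|x_b-x_{a'}\|^p-\|x_b-x_a\|^p$. For $p=2$, its derivative is the constant $2\langle\theta,x_a-x_{a'}\rangle$. For $p=1$, its derivative is $\cos\psi-1<0$, where $\psi$ is the angle between $\theta$ and $x_b-x_{a'}$. On $E_P$,
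$$1-\cos\psi\ge\tfrac12\sin^2\psi=\frac{h^2}{2\|x_b-x_{a'}\|^2}\ge\gamma.$$

In both cases, the map $r\mapsto\Phi(P)$ is strictly monotone and sends $E_P$ to a set of measure at least $\gamma|E_P|$. These images lie in $[0,D^p]$ by Lemma 2.1. They are pairwise disjoint by Lemma 3.2 and because the slopes of one profile are distinct. Therefore $\gamma\sum_P|E_P|\le D^p$. □

**Averaging over lines:** The next lemma, proved in Section 6.2, turns line integrals into expectations. In model (G), it loses no factor depending on $d$.

**Lemma 3.4.** *In either model, for every possible center $o$, there is an absolutely continuous probability distribution $\pi_o$ on unit vectors such that every measurable $F\ge0$ satisfies*
$$\mathbb E[F(x_b)]\le O(\phi)\cdot\mathbb E_{\theta\sim\pi_o}\int_{\mathbb R}F(o+r\theta)\,dr.$$

**Proof of Theorem 1.1:** In model (B), set $D=\sqrt d$. In model (G), set $D=8$. A standard Gaussian vector has norm above $\sqrt d+2\sqrt n$ with probability at most $e^{-2n}$. The diameter thus exceeds $D$ with probability at most $ne^{-2n}$. By Lemma 2.1, this event contributes at most $1$ to $\mathbb E[K]$.

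In both models, each point falls in a fixed slab of width $t$ with probability $O(\phi t)$. We also use the following estimate. If $X\ge0$ satisfies $\Pr[X\le t]\le Mt$ for all $t>0$, then
$$\mathbb E\min\{2^n,1/X\}\le1+\int_1^{2^n}\frac Mu\,du\le1+Mn.\tag{3}$$

Let $p=2$. Lemmas 3.3 and 3.4 give
$$\mathbb E[N]\le O(\phi)\,\mathbb E\min\{2^n,1/\gamma\},$$
where the right-hand expectation is over the other points and $\theta\sim\pi_o$. The point $x_{a'}$ is independent of $(o,\theta,x_a)$, so $\Pr[\gamma\le t]=O(\phi t)$. By (3), $\mathbb E[N]=O(n\phi^2)$.

Let $p=1$. Write $h$ and $h'$ for the distances from $x_{a'}$ and $x_{b'}$ to the line through $x_a$ and $x_b$. Neither distance changes when $b$ moves along this line. Lemmas 3.3 and 3.4 therefore give
$$\mathbb E[N\mathbf 1_{h\ge h'}]\le O(\phi)\,\mathbb E\min\{2^n,1/\max(h,h')^2\}.$$
Given $(o,\theta)$, the points $x_{a'}$ and $x_{b'}$ are independent and have their original distributions. Hence $\Pr[\max(h,h')^2\le t]=O(\phi^2t)$, and (3) bounds the right-hand side by $O(n\phi^3)$.

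Condition (2) and the proofs of Lemmas 3.1–3.4 are symmetric under exchanging supply and demand. Moving $a$ instead of $b$ thus gives the same bound for $\mathbb E[N\mathbf 1_{h'\ge h}]$.

Finally, sum over the fewer than $n^4$ types and add the $n$ exceptional pieces of Lemma 2.2. □

## 4 QUASI-POLYNOMIAL BOUND

For other values of $p$, the proof of Lemma 3.2 does not apply. We instead adapt the girth-doubling argument that Fenner et al. (2016) used to isolate a bipartite matching. They apply a new weight function in each round. Here, successively finer digits of a single perturbation play that role.

The case $p=1$ of Theorem 1.2 follows from Theorem 1.1 and Markov's inequality, so assume $p\ne1$. Put $Z=nd/(\varepsilon\delta)$. In this section, poly denotes a quantity bounded by $Z^{O(1)}$, with an exponent depending only on $p$.

**Root cubes:** Call the positions $x\in\mathbb R^{nd}$ *regular* if all norms are at most $Z^3$ and all pairwise distances are at least $Z^{-3}$. Tile the space of pairs $(x,\lambda)$ by a grid of half-open cubes of side $\ell$. A *root cube* is a tile containing a pair with $x$ regular and $0\le\lambda\le(2Z^3)^p$. The three lemmas below are proved in Section 6.3.

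**Lemma 4.1.** *The positions are regular with probability at least $1-\delta/3$. For a suitable $\ell=1/\mathrm{poly}$, the following hold on every root cube.*

*(i) The density of $x$ varies by a factor of at most $2$.*

*(ii) Every edge cost is poly-Lipschitz.*

*(iii) For every cycle $C$, the derivative of $\Phi(C)$ in some coordinate of $x$ has constant sign and magnitude at least $1/\mathrm{poly}$.*

**Subdividing:** Subdivide each root cube dyadically, so that cubes of depth $j$ have side $\ell2^{-j}$. For a cube $Q$, let $G_Q$ consist of all edges used by some $\lambda$-optimal plan at some $(x,\lambda)\in Q$. This graph can only shrink when $Q$ shrinks. We call $Q$ *cyclic* if $G_Q$ contains a cycle.

The next lemma is a form of the proximity argument of Tardos (1985).

**Lemma 4.2.** *If $Q$ has depth $j$ and $C$ is a cycle of $G_Q$, then $|\Phi(C)|\le\mathrm{poly}\cdot\ell2^{-j}$ throughout $Q$.*

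Together with (iii), this confines each cycle to a thin layer of cubes. Tracking the shortest cycles then gives the following bound.

**Lemma 4.3.** *For $J\ge1$, the cyclic cubes of depth $J$ occupy at most a fraction $(\mathrm{poly}\cdot J)^{\log_2(n+2)}2^{-J}$ of each root cube.*

**Proof of Theorem 1.2:** Let $K'(x)$ be the number of cyclic cubes of depth $J$ that meet $\{x\}\times\mathbb R$. They cover a length $K'(x)\ell2^{-J}$ of this line. Root cubes span a range of $\lambda$ of length poly. By Lemma 4.3 and (i),
$$\mathbb E[K']\le(\mathrm{poly}\cdot J)^{O(\log n)}.\tag{4}$$

Let $x$ be regular and generic. For each slope $\lambda$, the cube $Q$ of depth $J$ containing $(x,\lambda)$ is cyclic, since $G_Q$ contains the cycle of Lemma 2.2(a). Hence $K\le K'$ unless two slopes share a cube.

If two slopes share a cube $Q$, then $G_Q$ has two different cycles through $e_0$, and so it has a cycle $C$ avoiding $e_0$. The net-cost of $C$ depends only on $x$. By Lemma 4.2, its magnitude is at most $\mathrm{poly}\cdot\ell2^{-J}$. By (i), (iii) and a union bound over all cycles, the probability that $x$ is regular and such a cycle exists is at most $n^{O(n)}\cdot\mathrm{poly}\cdot2^{-J}$.

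Choose $J=O(n\log n+\log Z)$ so that this probability is at most $\delta/3$. Markov's inequality applied to (4), with failure probability $\delta/3$, completes the proof. □

## 5 LOWER BOUNDS

The networks of Zadeh (1973) and Disser & Skutella (2015) double the number of augmentations at each level by driving the previous level forward and then backward. We realize this mechanism with $O(1)$ points per level in the plane, where every supply point can ship to every demand point. All constants in this section depend only on $p$. The lemmas are proved in Section 6.4.

**A polar grid:** Identify the plane with $\mathbb C$. Let $m\ge6$ with $m\equiv2\pmod4$. Let $\xi=\exp(2\pi\sqrt{-1}/m)$ and $\kappa=|1-\xi|^p/2$.

The function $H(t)=(t-1)^p/(1+t^p)$ increases strictly from $0$ to $1$ on $[1,\infty)$. Define $\rho>1$ by $H(\rho)=\kappa$. Since $\rho\to1$ as $m\to\infty$, we can fix $m$ so that $\rho^{2p}\le2$.

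The grid points are $z_{j,k}=\rho^j\xi^k$, for $j\ge0$ and $k$ modulo $m$. Such a point is a supply if $j+k$ is even, and a demand otherwise. Its *neighbors* are $z_{j\pm1,k}$ and $z_{j,k\pm1}$.

**Lemma 5.1.** *Under the dual weights $y_0(z)=\kappa|z|^p$, neighbors have slack zero. Any other two distinct grid points $z,z'$ have slack $\Omega(\max(|z|,|z'|)^p)$.*

**The points:** Fix $L\ge1$. For $0\le i\le L+1$, put $j_i=\lfloor i/(p\log_2\rho)\rfloor$ and $R_i=\rho^{j_i}$. Consecutive indices $j_i$ differ by at least $2$, and $2^{i-1}\le R_i^p\le2^i$. We keep the following grid points:

- the half ring $z_{0,k}$, for $1\le k\le1+m/2$;
- for $1\le i\le L$, *ring $i$*, which consists of all points $z_{j_i,k}$;
- for $1\le i\le L+1$, the two *spokes* $z_{j,k}$ with $j_{i-1}\le j\le j_i$ and $k\in\{i,i+m/2\}$.

Since $m/2$ is odd, the outer ends of the $i$-th pair of spokes are a supply $u_i$ and a demand $v_i$. For $1\le i\le L$, we call the four edges of ring $i$ incident on $u_i$ or $v_i$ *switches*. All other edges between neighbors that we kept are *rigid*.

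The rigid edges form a forest. One tree is a path from $u_1$ to $v_1$ through the half ring. For $1\le i\le L$, deleting $u_i$ and $v_i$ splits ring $i$ into two arcs, and each arc carries one outgoing spoke. This gives a tree $\mathcal U_{i+1}$ containing $u_{i+1}$ and a tree $\mathcal V_{i+1}$ containing $v_{i+1}$. Each of $u_i$ and $v_i$ has one switch to $\mathcal U_{i+1}$ and one to $\mathcal V_{i+1}$.

For $\eta\in\{\pm1\}^L$, let $T_\eta$ be the spanning tree consisting of all rigid edges and the following switches of each ring $i$:

- if $\eta_i=+1$, those joining $u_i$ to $\mathcal V_{i+1}$ and $v_i$ to $\mathcal U_{i+1}$;
- if $\eta_i=-1$, those joining $u_i$ to $\mathcal U_{i+1}$ and $v_i$ to $\mathcal V_{i+1}$.

**The masses:** Let $W=2^{L+2}$. Every point receives mass $W$ for each rigid edge incident on it. For $1\le i\le L+1$, the points $u_i$ and $v_i$ each receive an additional mass of $2^i$.

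**Lemma 5.2.** *For every $\eta$, there is a non-empty open interval of masses $\alpha$ for which some plan of mass $\alpha$ has support $T_\eta$ in $A\times B$ and saturates every point except $u_{L+1}$ and $v_{L+1}$.*

**The shifts:** Let $\beta>0$ be a small constant, and put $\Delta_i=\beta2^i(1+i/L)$. Then
$$\Delta_i-\sum_{j<i}\Delta_j\ge\beta2^i/L\qquad(1\le i\le L).\tag{5}$$
Consider $f(t)=|1-t-\xi|^p-(1-t-1/\rho)^p$ for small $t$. We have
$$f'(0)=p\big((1-1/\rho)^{p-1}-\kappa\big)>0,$$
because $(1-1/\rho)^{p-1}>(1-1/\rho)^p=\kappa(1+\rho^{-p})$. Since $\Delta_i/R_i^p\le4\beta$, there is a $t_i=O(\beta)$ with $R_i^p(f(t_i)-f(0))=\Delta_i$. For $1\le i\le L$, we move $u_i$ to $(1-t_i)u_i$.

**Lemma 5.3.** *There are constants $\beta,\beta'>0$ such that the following holds even if every point is moved by a further distance of at most $\beta'/L$. For every $\eta$, there are dual weights with zero slack on $T_\eta$ and positive slack on the rest of $A\times B$. Under these weights, $u_{L+1}$ has the largest weight among supplies, and $v_{L+1}$ has the largest weight among demands.*

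**Proof of Theorem 1.3:** Take the weights of Lemma 5.3 and set
$$y(a_0)=-y(u_{L+1}),\qquad y(b_0)=-y(v_{L+1}),\qquad\lambda_\eta=y(u_{L+1})+y(v_{L+1}).$$
At the price $\lambda_\eta$, all slacks of the enlarged graph are non-negative. The plans of Lemma 5.2 use only edges of slack zero, so they are $\lambda_\eta$-optimal. Their masses fill an interval, and hence $\lambda_\eta$ is a slope of $\omega$.

Every $\lambda_\eta$-optimal plan avoids the edges of $A\times B$ outside $T_\eta$. The plans for a different sign vector therefore cannot be $\lambda_\eta$-optimal. Thus the slopes are distinct and $K\ge2^L$. There are $O(L)$ points, so part (a) follows together with Lemma 2.1.

For part (b), scale the instance into the unit disk. It then tolerates displacements of size $c_p2^{-L/p}/L$, for a constant $c_p>0$. Take the largest $L$ for which this quantity is at least $L\varepsilon$. Then $L=\Theta(\log(1/\varepsilon))$ and $2^L=\Omega(\varepsilon^{-p}/L^{2p})$. The noise moves some point by more than $L\varepsilon$ with probability at most $ne^{-L^2/2}=o(1)$. □

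## 6 APPENDIX

### 6.1 DETAILS FOR SECTION 2

**Proof of Lemma 2.1:** The graph of $\omega$ is the lower boundary of the image of the polytope of plans under $\sigma\mapsto(\sigma(e_0),w(\sigma))$. The right end of each piece is a vertex of this image. It is therefore attained at a vertex $\sigma$ of the polytope, whose support in the enlarged graph is a forest.

Delete $e_0$ from this forest. The component of $a_0$ consists of $a_0$ and sets $A'\subseteq A$ and $B'\subseteq B$. Conservation of mass gives $\sigma(e_0)=S+\mu(A')-\nu(B')$. There are at most $2^n$ such values, so $K\le2^n$.

Scaling a plan down does not increase its cost, so slopes are non-negative. Unused supply can be sent directly to unused demand, so slopes are at most $\max_{A\times B}c$. □

**Proof of Lemma 2.2:** For $d\ge2$, the configurations of distinct points form a connected open set of full measure. On this set, the net-cost of a cycle avoiding $e_0$ is real-analytic. It is non-constant, since (1) is non-zero when $a'=a_0$ or when $x_a,x_b,x_{a'}$ are not collinear. Its zero set therefore has measure zero.

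Assume that the positions are generic. Fix $\lambda$ and optimal dual weights. Every cycle of zero-slack edges has net-cost zero, so it passes through $e_0$. The union of two such cycles would contain a cycle avoiding $e_0$. Hence there is at most one, say $C$.

Any two distinct $\lambda$-optimal plans thus differ by a non-zero multiple of $\chi_C$, and so they have different masses. The optimal plans of a given mass $\alpha$ are all $\lambda$-optimal for a subgradient $\lambda$ of $\omega$ at $\alpha$. This proves uniqueness. With $\chi_C(e_0)=+1$, we have $0=\Phi(C)=\Phi(P)-\lambda$, which proves (a).

The plan $\sigma^+$ has the largest mass among $\lambda$-optimal plans. It therefore vanishes on some negative edge of $C$. The two edges of $C$ adjacent to $e_0$ are negative, so the flows on the $n$ edges $(a_0,b)$ and $(a,b_0)$ never increase along the profile. Each of these edges is emptied at most once.

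Every other piece empties a negative edge $(a,b)\in A\times B$. The two adjacent edges of $C$ are positive and different from $e_0$, so they also lie in $A\times B$. This gives (2). □

### 6.2 DETAILS FOR SECTION 3

**Proof of Lemma 3.4:** In model (B), use polar coordinates about $o$ and let $\pi_o$ be uniform. The density is at most $\phi$, and the Jacobian $r^{d-1}$ is bounded by a constant on the cube.

In model (G), let $\pi_o$ be the law of the direction of the line through $o$ and $x_b$, with either choice of sign. Conditioned on this line, write $x_b=o+r\theta$. The density of $r\in\mathbb R$ is proportional to
$$g(r)=|r|^{d-1}\exp\big(-(r-r_0)^2/(2\varepsilon^2)\big)$$
for some $r_0$. By reflection, assume $r_0\ge0$. Then $g$ attains its maximum at a point $r^*>0$ with $r^*(r^*-r_0)=(d-1)\varepsilon^2$. In particular, $(r^*)^2\ge(d-1)\varepsilon^2$. For $r\ge r^*$,
$$(\ln g)''(r)=-\frac{d-1}{r^2}-\frac1{\varepsilon^2}\ge-\frac2{\varepsilon^2}.$$
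Hence $g(r^*+t)\ge g(r^*)e^{-t^2/\varepsilon^2}$ for $t\ge0$, and $\int g\ge g(r^*)\varepsilon\sqrt\pi/2$. The conditional density is therefore at most $2\phi/\sqrt\pi$. □

### 6.3 DETAILS FOR SECTION 4

**Proof of Lemma 4.1:** We have $\mathbb E\|x_v\|\le2$. Looking at one coordinate gives $\Pr[\|x_u-x_v\|\le t]\le t/\varepsilon$. Regularity thus fails with probability at most $2n/Z^3+n^2/(2\varepsilon Z^3)\le\delta/3$.

If $\ell$ is a small enough inverse power of $Z$, then throughout each root cube all norms are at most $2Z^3$ and all pairwise distances are at least $Z^{-3}/2$. In this region, the gradient of the log-density and the first two derivatives of every cost are bounded by poly, independently of $\ell$. This gives (ii), and it gives (i) for small enough $\ell$.

Since $p\ne1$, the map $\Gamma$ has the inverse $z\mapsto(\|z\|/p)^{1/(p-1)}z/\|z\|$. The inverse is poly-Lipschitz on every annulus with radii between $1/\mathrm{poly}$ and poly. At regular positions, the gradient (1) therefore has norm at least $\|x_a-x_{a'}\|/\mathrm{poly}\ge1/\mathrm{poly}$. If $a'=a_0$, its norm is $p\|x_b-x_a\|^{p-1}\ge1/\mathrm{poly}$.

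Some coordinate of the gradient thus has magnitude at least $1/\mathrm{poly}$ at a regular point of the root cube. For small enough $\ell=1/\mathrm{poly}$, this coordinate changes by at most half of that bound over the cube. This gives (iii). □

**Proof of Lemma 4.2:** By (ii), each edge cost varies over $Q$ by at most $t=\mathrm{poly}\cdot\ell2^{-j}$. Fix a point of $Q$, together with an optimal plan $\sigma$ and the slacks $s$ of optimal dual weights at that point.

Let $e\in G_Q$, and let $\sigma'$ be a plan that uses $e$ and is optimal somewhere in $Q$. If $\sigma(e)>0$, then $s(e)=0$. Otherwise, (F2) gives a cycle that is positive on $e$ and has net-cost at most $0$ where $\sigma'$ is optimal. At our fixed point, its net-cost is at most $(n+2)t$. Its negative edges are used by $\sigma$ and have slack zero, so $s(e)\le(n+2)t$.

Summing slacks along any cycle $C$ of $G_Q$ gives $|\Phi(C)|\le(n+2)^2t$. □

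**Proof of Lemma 4.3:** Say that a cyclic cube $Q$ has *rank* $k$ if the shortest cycle of $G_Q$ has length in $[2^k,2^{k+1})$. Ranks lie between $2$ and $k^*=\lfloor\log_2(n+2)\rfloor$. They do not decrease when we pass to a cyclic subcube.

If $Q$ has rank $k$, then $G_Q$ has at most $(n+2)^8$ cycles of length below $2^{k+1}$. Indeed, cut such a cycle into eight possibly empty paths of length at most $2^{k-2}$. Each path is determined by its endpoints, since two different paths of this length with the same endpoints would contain a cycle shorter than $2^k$.

Suppose that $Q$ has depth $j$. A descendant of depth $j+t$ with the same rank retains one of these cycles, say $C$. By Lemma 4.2, that descendant lies in the set where $|\Phi(C)|\le\mathrm{poly}\cdot\ell2^{-j-t}$. By (iii), this set occupies at most a fraction $\mathrm{poly}\cdot2^{-t}$ of $Q$. Summing over the cycles, the descendants of depth $j+t$ with rank $k$ occupy at most a fraction $M2^{-t}$ of $Q$, where $1\le M\le\mathrm{poly}$.

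A cyclic cube of depth $J$ and its ancestors have a non-decreasing sequence of $J+1$ ranks. There are at most $(J+2)^{k^*}$ such sequences. Fix one, and let its constant runs have lengths $t_1+1,\dots,t_r+1$, where $r\le k^*$. Apply the preceding estimate to each run in turn. The cubes with this sequence occupy a fraction at most
$$\prod_{i=1}^rM2^{-t_i}=M^r2^{-(J+1-r)}\le(2M)^{k^*}2^{-J}$$
of the root cube. Summing over the sequences proves the lemma. □

### 6.4 DETAILS FOR SECTION 5

**Proof of Lemma 5.1:** The definitions of $\kappa$ and $\rho$ give slack zero to circular and radial neighbors, respectively. If the radii of $z$ and $z'$ differ by a factor of at least $\rho^2$, then
$$|z-z'|^p\ge\big||z|-|z'|\big|^p\ge H(\rho^2)\,(|z|^p+|z'|^p),$$
and $H(\rho^2)>\kappa$.

Up to rotation and scaling, finitely many pairs remain. In each, the distance is strictly larger than the distance between neighbors on the same circle or pair of circles. Their slacks are therefore positive. □

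**Proof of Lemma 5.2:** Choose any $\tau_1\in(-2,2)$, and define $\tau_{i+1}=\eta_i(2^i-\tau_i)$. By induction, $|\tau_i|<2^i$. Hence $\tau_{i+1}$ has sign $\eta_i$, and
$$\tau_i=2^i-|\tau_{i+1}|.$$
Send $|\tau_{i+1}|>0$ along each of the two switches of ring $i$ that belong to $T_\eta$. For $i\le L$, each of $u_i$ and $v_i$ then has $W+\tau_i$ left for its rigid edge. We also require $u_{L+1}$ and $v_{L+1}$ to use $W+\tau_{L+1}$, which is less than their mass.

Start with a flow of $W$ on every rigid edge. Each rigid tree then needs a correction at exactly two vertices.

- In the innermost tree, the amounts sent by $u_1$ and received by $v_1$ both change by $\tau_1$.
- In $\mathcal U_{i+1}$, the amount sent by $u_{i+1}$ changes by $\tau_{i+1}$. If $\eta_i=+1$, the supply joined to $v_i$ sends $\tau_{i+1}$ less within the tree. If $\eta_i=-1$, the demand joined to $u_i$ receives $|\tau_{i+1}|$ less within the tree.
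- The same holds in $\mathcal V_{i+1}$, with supplies and demands exchanged.

In each case, the two corrections balance. We realize them by alternately adding and subtracting their magnitude along the tree path between the two vertices. This magnitude is less than $W$, so every rigid edge keeps a positive flow.

The transported mass is $S-2^{L+1}+\tau_{L+1}$. It ranges over an open interval as $\tau_1$ varies. □

**Proof of Lemma 5.3:** We refer to points by their original grid positions. Any two distinct grid points are at distance $\Theta(\max(|z|,|z'|))$. Thus, for small $t$, moving every point $z$ by $O(t|z|)$ changes the cost of each pair by $O(t\max(|z|,|z'|)^p)$. The same estimate holds when we start from the shifted positions. All grid points have $|z|\ge1$, so for $\beta'\le\beta$ the total displacement of $z$ is $O(\beta|z|)$.

Root $T_\eta$ at a point of the half ring. Let $y$ be the dual weights that agree with $y_0$ at the root and give slack zero to $T_\eta$. The tree path to $z$ uses only points of modulus at most $|z|$, and each circle of the grid has $m$ points. Summing a geometric series along this path gives
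$$|y(z)-y_0(z)|=O(\beta|z|^p),$$
uniformly in $L$ and $\eta$.

For small $\beta$, Lemma 5.1 now shows that all pairs of non-neighbors have positive slack. The points $u_{L+1}$ and $v_{L+1}$ have modulus $R_{L+1}$, while every other point has modulus at most $R_{L+1}/\rho$. For small $\beta$, these two points therefore have the largest weights.

It remains to consider a switch of ring $i$ outside $T_\eta$. Its slack equals the net-cost of the cycle $C$ that it forms with $T_\eta$, signed so that this switch is positive. The cycle consists of one arc of ring $i$, the two switches at the ends of that arc, and the tree path from $u_i$ to $v_i$ inside the ring. The arc has $m/2-2$ edges, which is an odd number. Both switches are therefore positive, and exactly one of them is incident on $u_i$.

We first compute $\Phi(C)$ after the shifts and before the further displacement. Start from $y_0$, and adjust the weight of each $u_j$, $j\le L$, so that its rigid edge again has slack zero. By the definition of $t_j$, both switches at $u_j$ now have slack $\Delta_j$. Every other edge between neighbors has slack zero. For $j<i$, the tree $T_\eta$ contains only one switch at $u_j$. Since net-costs do not depend on the dual weights, (5) gives
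$$\Phi(C)\ge\Delta_i-\sum_{j<i}\Delta_j\ge\beta2^i/L.$$

The cycle stays within radius $R_i$. By another geometric sum, the further displacement changes $\Phi(C)$ by $O(\beta'R_i^p/L)=O(\beta'2^i/L)$. Taking $\beta'$ small relative to $\beta$ keeps this slack positive. □
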